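\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\spn}{\operatorname{spn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\tO}{\widetilde O}

\title{Antichains and Induced Stars:\\
Spectral Sparsification of General Simple Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which simple unweighted digraphs have small sparsifiers for the energy
\[
  Q_G^+(x)=\sum_{(u,v)\in E}(x_u-x_v)_+^2
\]
of the nonlinear directed Laplacian. We prove a structure theorem that applies
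to every such digraph, with an additive error. Given $G$ on $n$ vertices and
an integer $t\ge2$, one can compute in polynomial time a union $Z$ of at most
$2t$ approximate antichains with two properties. Every sparsifier with error
$t^{-7}$ contains all but $O(n^2/t)$ of the arcs that meet $Z$, and some
sparsifier with error $\varepsilon$ contains only
$\tO(n^2/(t\varepsilon^3))$ other arcs. This characterizes the families that
have truly subquadratic sparsifiers with polynomially small error. It also
shows that directed cut sparsifiers with $\tO(n/\delta^2)$ arcs, for all errors
$\delta$, force truly subquadratic spectral sparsifiers of constant error.

Our second theorem is effective at all densities. Every simple unweighted
digraph has a sparsifier with $\tO((n+\sigma)/\varepsilon^3)$ arcs, where
$\sigma$ sums the numbers of leaves of the largest induced out-star and
in-star at each vertex. When induced out-stars and in-stars have at most $k$
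leaves, the worst-case size is
$\widetilde\Theta(\min\{n^2,kn/\varepsilon^3\})$ for small $\varepsilon$. The
upper bound was known for tournaments. As a consequence, every hereditary
class either needs quadratically many arcs or has truly subquadratic
sparsifiers, and we identify the induced subgraphs that decide between the two.
\end{abstract}

\section{Introduction}

Some digraphs can be sparsified almost as well as undirected graphs, and
others cannot lose a single arc. This paper studies the structure responsible
for the difference.

For a digraph $G=(V,E,w)$ and a potential $x\in\R^V$, the energy of the
nonlinear directed Laplacian~\cite{Yoshida2016} is
\[
  Q_G^+(x):=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2,
  \qquad (d)_+:=\max\{d,0\}.
\]
We call $x_u-x_v$ the \emph{drop} of the arc $(u,v)$. A subgraph $H$ with
nonnegative weights is a \emph{$(1\pm\varepsilon)$-spectral sparsifier} if
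\begin{equation}
  |Q_H^+(x)-Q_G^+(x)|\le\varepsilon Q_G^+(x)\qquad\forall x\in\R^V.
  \label{eq:sparsifier}
\end{equation}
Let $\spn_\varepsilon(G)$ be the least number of arcs in such a subgraph. If
\eqref{eq:sparsifier} is required only for $x\in\{0,1\}^V$, then $H$ is a
\emph{cut sparsifier}.

The complete bipartite DAG needs all of its $\Theta(n^2)$ arcs, even for
cuts~\cite{Cohen2017}. If the two directions of every cut have comparable
weight, then $\tO(n/\varepsilon^2)$ arcs preserve all
cuts~\cite{Ikeda2018,Cen2021}, and Cen, Cheng, Panigrahi, and Sun asked for a
spectral counterpart. Yoshida~\cite{Yoshida2026} showed that this balance
condition is the wrong one for $Q_G^+$. Simple Eulerian digraphs are perfectly
balanced and need $\widetilde\Theta(n^{3/2})$ arcs in the worst case.
Tournaments may be infinitely unbalanced and need only
$\tO(n/\varepsilon^3)$.

These results leave open what should replace cut balance. We give two answers.
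For an individual digraph, approximate antichains determine the sparsifier
size up to an additive error and a polynomial change of accuracy. For classes
closed under induced subgraphs, induced stars determine whether the size is
quadratic.

\subsection{Our results}

Input digraphs are \emph{simple and unweighted} and have $n\ge2$ vertices.
They have no loops or parallel arcs, but may contain opposite arcs.
Error parameters lie in $(0,1/2]$ unless specified otherwise. We write
$\ell:=\log_2(2n)$, and $\tO$ hides powers of $\ell$.

\paragraph{Individual digraphs: a structure theorem.}
A \emph{box} is a pair $a,b\in[0,1]^V$ with $a\le b$. Its energy is
\[
  Q_G^+(a,b):=\sum_{(u,v)\in E}(b_u-a_v)_+^2,
\]
which bounds $Q_G^+(x)$ whenever $a\le x\le b$. Call a vertex set a
\emph{$t$-antichain} if some box of energy at most $t^4n$ satisfies
$b_v-a_v\ge1/(2t)$ at all of its vertices. An antichain $Z$ of a DAG is an
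example. If $U$ is the set of proper descendants of $Z$, then the box
$(\one_U,\one_{U\cup Z})$ has energy zero.

\begin{theorem}[Structure theorem]
\label{thm:structure}
Let $G$ be a simple unweighted digraph and let $t\ge2$ be an integer. In time
polynomial in $n$ and $t$, one can compute a union $Z$ of at most $2t$
$t$-antichains such that the set $E_Z$ of arcs with an end in $Z$ has the
following properties.
\begin{enumerate}
\item[(i)] Every $(1\pm\delta)$-spectral sparsifier of $G$ omits at most
$24\delta t^6n^2$ arcs of $E_Z$.
\item[(ii)] For every $\varepsilon$, some $(1\pm\varepsilon)$-spectral
sparsifier of $G$ has $\tO(n^2/(t\varepsilon^3))$ arcs outside $E_Z$. A
randomized polynomial-time algorithm finds one with probability at least $2/3$.
\end{enumerate}
\end{theorem}

Thus, up to the additive errors, the arcs that must be kept are specified by
a set of \emph{vertices}. The theorem is informative for digraphs with at
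least $n^{2-c}$ arcs, for a small constant $c>0$. It does not determine the
optimum for sparse digraphs.

\begin{corollary}[Approximation and characterization]
\label{cor:optimal}
There are a constant $C$ and a randomized algorithm, polynomial in $n$ and
$1/\varepsilon$, that with probability at least $2/3$ returns a
$(1\pm\varepsilon)$-spectral sparsifier of a given simple unweighted digraph
$G$ with at most
\[
  \spn_\delta(G)+\varepsilon n^2\quad\text{arcs},
  \qquad\text{where }\delta=(\varepsilon/\ell)^C.
\]
Moreover, the following are equivalent for a family of simple unweighted
digraphs.
\begin{enumerate}
\item[(a)] For some $c>0$, all sufficiently large members satisfy
$\spn_{n^{-c}}(G)\le n^{2-c}$.
\item[(b)] For some $c>0$, in all sufficiently large members, every
$\lceil n^c\rceil$-antichain meets at most $n^{2-c}$ arcs.
\end{enumerate}
\end{corollary}

The Eulerian examples of~\cite{Yoshida2026} have nearly linear cut sparsifiers
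but need $\Omega(n^{3/2})$ arcs for $Q_G^+$. The next corollary shows that no
simple unweighted digraph with equally good cut sparsifiers comes close to
needing $n^2$ arcs.

\begin{corollary}[From cuts to potentials]
\label{cor:cuts}
If a simple unweighted digraph $G$ has a $(1\pm\delta)$-cut sparsifier with $s$
arcs for $\delta=n^{-25/51}$, then
$\spn_\varepsilon(G)\le2s+\tO(n^{2-1/51}/\varepsilon^3)$. In particular, if
$s=\tO(n/\delta^2)$, then $\spn_\varepsilon(G)=\tO(n^{2-1/51}/\varepsilon^3)$.
\end{corollary}

\paragraph{Induced stars: a bound at all densities.}
An arc is \emph{one-way} if its reverse is absent. Let $\alpha^+(v)$ be the
largest size of an independent set of vertices that all receive one-way arcs
from $v$. This is the number of leaves of a largest induced out-star at $v$.
Define $\alpha^-(v)$ for in-stars in the same way, and put
\[
  \sigma(G):=\sum_{v\in V}\bigl(\alpha^+(v)+\alpha^-(v)\bigr).
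\]

\begin{theorem}[Sparsification from induced stars]
\label{thm:stars}
Every simple unweighted digraph $G$ has a $(1\pm\varepsilon)$-spectral
sparsifier with $\tO(\sigma(G)/\varepsilon^3)+O(n/\varepsilon^2)$ arcs and a
$(1\pm\varepsilon)$-cut sparsifier with $\tO((\sigma(G)+n)/\varepsilon^2)$ arcs.
Conversely, for $1\le k\le n/2$ and $\varepsilon\le1/200$, some $n$-vertex DAG
$G$ has independence number $k$, and hence $\sigma(G)\le2kn$, while
\[
  \spn_\varepsilon(G)=\Omega\bigl(\min\{n^2,kn/\varepsilon^3\}\bigr).
\]
\end{theorem}

Tournaments have $\sigma\le2n$, so the tournament theorem
of~\cite{Yoshida2026} is a special case. We also obtain nearly linear
sparsifiers for digraphs of bounded independence number and for all
orientations of claw-free graphs and unit disk graphs. The construction
searches over induced stars, so we claim polynomial time only when their size
is bounded.

\paragraph{Hereditary classes: two dichotomies.}
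An \emph{$s$-block} is a digraph on disjoint sets $A$ and $Z$, each of size
$s$, of the following form. The set $Z$ is independent. The set $A$ induces
an edgeless digraph, a transitive tournament, or a complete digraph. The arcs
between them are exactly $A\times Z$ or exactly $Z\times A$.

\begin{corollary}[Dichotomies]
\label{cor:dichotomy}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\mathcal C$ be a class of simple unweighted digraphs closed
under induced subgraphs. If $\mathcal C$ contains no $s$-block for some $s$,
then its members satisfy $\spn_\varepsilon=\tO_s(n^{2-1/s}/\varepsilon^3)$.
Otherwise, for every even $n$, some $n$-vertex member has
$\spn_{1/20}\ge n^2/8$.
\item[(b)] Let $J$ be an undirected graph. If $J$ is a star or is edgeless,
then all orientations of graphs with no induced $J$ satisfy
$\spn_\varepsilon=\tO_J(n/\varepsilon^3)$. Otherwise, for every even $n$, some
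such orientation on $n$ vertices has $\spn_{1/20}\ge n^2/8$.
\end{enumerate}
\end{corollary}

\subsection{Technical overview}

Both upper bounds come from one sampling theorem. We outline it and then
explain how the absence of large antichains supplies its hypothesis.

\paragraph{Sampling with landmarks.}
To sample an arc set $F$, we use an auxiliary digraph $B$ whose energy we can
afford. Given a potential, choose about a $1/h$ fraction of the vertices as
landmarks. Record the values at the ends of every arc that touches a landmark
and has drop at least $\gamma$. The record is short when the energy is small,
and every unrecorded arc at a landmark gives an inequality.

These inequalities determine the relevant part of the drop of $(u,v)\in F$ up
to $O(\gamma)$, provided that $v$ has $h$ in-neighbors and $h$ out-neighbors in
$B$ that lie in $N_F^+(u)$ and have about the same value as $v$. Heads for
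which this fails span few arcs of $B$, so they contain a large independent set.
We assign ranks to arcs so that a large independent set of high-rank heads
forces many arcs at $u$ to carry energy. Few arcs therefore remain
undetermined, and chaining over $\gamma$ justifies sampling inversely to rank.
With $B=G$, the inverse ranks sum to $\tO(\sigma(G))$.

\paragraph{A Dilworth-type alternative.}
A digraph without large antichains may still have large induced stars, because
its vertices may be joined only by long paths. We therefore construct $B$.
Maximizing the width of a box minus its energy is a convex optimization
problem. If the optimum is large, we remove a large $t$-antichain. If it is
small, the dual solution is a flow of low energy that passes through most
remaining vertices. We round this flow to a random partition into about $n/t$
chains, and let $B$ contain a transitive tournament on each chain. The energy
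of $B$ is bounded by that of $G$ only in expectation. We show that this is
enough for sampling.

\subsection{Relation to previous work}

The closest work is~\cite{Yoshida2026}. Its tournament proof uses a global
vertex order and bounds Gaussian bilinear forms. Its Eulerian upper bound
applies a row-sampling theorem of Munteanu and Omlor~\cite{Munteanu2024}, which
needs $Q_G^+$ to control the symmetric energy. Our arguments require neither an
order nor such control. They do not recover the exponent $3/2$ for Eulerian
digraphs. Our lower-bound test, Lemma~\ref{lem:test}, develops the method
of~\cite{Yoshida2026} of varying a potential on the neighbors of one vertex.

Non-redundancy characterizes the worst-case sparsifiability of a system of
unweighted constraints over all of its subsystems~\cite{BG2025}. It does not
describe an individual digraph, as Brakensiek, Guruswami, and Putterman observe
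in their study of random instances~\cite{BGP2025}. For independence number $k$,
it is known that $O(kn)$ arcs preserve reachability; see Chen, Cheung, Lin, and
Tsai~\cite{Chen2026}. Theorem~\ref{thm:stars} preserves all cuts and energies
with the same dependence on $k$. Matrix approximations of directed
Laplacians~\cite{Cohen2017} concern a different guarantee.

Several ingredients have classical sources. Counting the traces of cuts on
well-connected edges is central to~\cite{Fung2011}. Our landmarks are related
to random pivoting~\cite{Ailon2008} and to graph containers~\cite{KW1982}.
The chaining follows Ossiander's bracketing argument~\cite{Ossiander1987}.
Bao, Cai, Chen, He, and Zhang~\cite{Bao2026} also chain over revealed
coordinates with nonnegative increments, to obtain worst-case bounds for
submodular sums. We pass from a matching to a chain cover as in Fulkerson's
proof of Dilworth's theorem~\cite{Fulkerson1956}.

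\subsection{Organization}

Section~\ref{sec:sampling} proves the sampling theorem.
Section~\ref{sec:stars} proves Theorem~\ref{thm:stars} and the dichotomies.
Section~\ref{sec:structure} proves the structure theorem and its corollaries.

\section{Independent Sampling with an Auxiliary Digraph}
\label{sec:sampling}

This section gives a combinatorial condition under which independent sampling
preserves the energy of an arc set, with error measured against that set and an
auxiliary digraph.

\subsection{Rank functions}

Let $F$ and $B$ be arc sets of simple digraphs on $V$. They may overlap. Write
$N_F^+(u)$ and $N_F^-(u)$ for the out- and in-neighborhoods of $u$ in $F$. For
$I\subseteq V$, let $N_B^-[I]$ consist of $I$ and its in-neighbors in $B$, and
define $N_B^+[I]$ likewise. A set is \emph{$B$-independent} if it spans no arc
of $B$. We call $r:F\to(0,\infty)$ a \emph{rank function for $(F,B)$} if, for
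all vertices $u,v$ and all nonempty $B$-independent sets $I$,
\begin{equation}
\begin{aligned}
  |N_F^+(u)\cap N_B^-[I]|&\ge|I|\min_{z\in I}r(u,z)
     &&\text{if }I\subseteq N_F^+(u),\\
  |N_F^-(v)\cap N_B^+[I]|&\ge|I|\min_{z\in I}r(z,v)
     &&\text{if }I\subseteq N_F^-(v).
\end{aligned}
\label{eq:rank}
\end{equation}
Singletons show that $r\le n$. Reversing all arcs exchanges the two conditions.

To \emph{sample $F$ with probabilities $\pi$} means to draw independent
$\xi_e\sim\operatorname{Bernoulli}(\pi_e)$ and to give $e$ the weight
$\xi_e/\pi_e$.

\begin{theorem}[Sampling by rank]
\label{thm:sampling}
There is a universal constant $C_0$ with the following property. Let $r$ be a
rank function for $(F,B)$, let $\rho=\ell^{C_0}\varepsilon^{-3}$, and obtain $H$
by sampling $F$ with probabilities $\pi_e\ge\min\{1,\rho/r_e\}$. With
probability at least $1-n^{-5}$,
\[
  |Q_H^+(x)-Q_F^+(x)|\le\varepsilon\bigl(Q_F^+(x)+Q_B^+(x)\bigr)
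  \qquad\forall x\in\R^V.
\]
For the same guarantee on $\{0,1\}^V$, it suffices to take
$\rho=\ell^{C_0}\varepsilon^{-2}$.
\end{theorem}

The next two subsections prove this theorem. Throughout them,
$\cE:=Q_F^++Q_B^+$.

\subsection{Describing a potential by landmarks}

We treat one range of ranks and one scale of drops at a time. Put
\[
  \psi(d):=\min\{\max\{d,1\},2\}^2-1.
\]
This function is nondecreasing and $4$-Lipschitz, takes values in $[0,3]$, and
vanishes for $d\le1$. Fix a nonempty set $F'\subseteq F$ whose ranks are all at
least $j$. For $y\in\R^V$, define $\psi_y\in[0,3]^{F'}$ by
$\psi_y(u,v):=\psi(y_u-y_v)$. For $M>0$ and $\Lambda\subset\R$ with
$|\Lambda|\le n^8$, let
\[
  \cY:=\{y\in\Lambda^V:\cE(y)\le M\}.
\]

\begin{lemma}[Short descriptions]
\label{lem:cells}
Let $1\le h\le j/2\le M$ and $0<\gamma\le1/4$. The set $\cY$ has a partition
into $\exp(O(\ell^2M/(h\gamma^2)))$ cells with the following property. Each cell
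has sets $D\subseteq A\subseteq F'$ with
\[
  |D|=O\Bigl(\frac{Mh}{j\gamma}\Bigr),\qquad |A\setminus D|\le16M,
\]
such that, for all $y,y'$ in the cell, $\psi_y$ vanishes outside $A$ and
$|\psi_y-\psi_{y'}|\le16\gamma$ outside $D$.
\end{lemma}

\begin{proof}
\emph{Witness sets.} Fix $y\in\cY$. For a vertex $u$ and $w\in N:=N_F^+(u)$,
write
\[
  d(w):=y_u-y_w,\qquad
  \bar d(w):=\min\{\max\{d(w),1/4\},3\}.
\]
Note that $\psi(\bar d(w))=\psi(d(w))$. Let $T_u:=\{w\in N:d(w)>1/4\}$, so
that $\sum_u|T_u|\le16M$. For $(u,v)\in F'$, define
\begin{align*}
  W_1(u,v)&:=\{w\in N\cap N_B^-[v]:\bar d(w)\le\bar d(v)+\gamma\},\\
  W_2(u,v)&:=\{w\in N\cap N_B^+[v]:\bar d(w)\ge\bar d(v)-\gamma\},\\
  W_3(u,v)&:=(N\setminus T_u)\cap N_B^-[v]\ \subseteq\ W_1(u,v).
\end{align*}
Reversing all arcs and negating $y$ gives three more sets for each arc. We call
these at most $6n^2$ sets the witness sets of $y$.

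\smallskip
\emph{Landmarks and records.} Embed $V$ in a field $\mathbb K$ whose order is a
power of two in $[n,2n)$. Let $q$ be the least integer power of two with
$q\ge\min\{1,2/h\}$, and fix $K\subseteq\mathbb K$ of density $q$. For uniform
$\kappa_1,\kappa_2\in\mathbb K$, the set $\{v\in V:\kappa_1v+\kappa_2\in K\}$
contains the vertices pairwise independently with probability $q$. By
Chebyshev's inequality, it misses a given set of size at least $h$ with
probability at most $1/2$. Let $L$ be the union of $O(\ell)$ independent copies.
Then $L$ has $\exp(O(\ell^2))$ possible values. With probability at least
$3/4$, it meets every witness set of size at least $h$.

Let $R$ be the set of ends of those arcs of $F\cup B$ that have an end in $L$ and
drop at least $\gamma$ under $y$. At most $M/\gamma^2$ arcs have such a drop,
so $\E|R|=O(\ell M/(h\gamma^2))$. For each $y$, we can therefore fix an outcome
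$L$ that meets all its witness sets of size at least $h$ and has
$|R|=O(\ell M/(h\gamma^2))$. The \emph{record} of $y$ is $(L,R,y|_R)$. The cells
are the classes of potentials with equal records. Each vertex of $R$ and its
value take $O(\ell)$ bits, and $M\ge h$, so the number of cells is as claimed.

Fix a cell and a representative $y$. Let $y'$ be any member of the cell, and
write $d'(w):=y'_u-y'_w$. Equality of the records gives the following fact.
\begin{quote}
$(*)$ Let $e\in F\cup B$ have an end in $L$. If both ends lie in $R$, then $e$
has the same drop under $y$ and $y'$. Otherwise both drops are less than
$\gamma$.
\end{quote}

\emph{Arcs determined by the record.} On arcs with both ends in $R$, we have
$\psi_{y'}=\psi_y$. We now treat arcs $(u,v)\in F'$ with $v\notin R$. Arcs with
$u\notin R$ are treated by reversing all arcs and negating the potentials.
Call $(u,v)$ \emph{exceptional of the first kind} if $|W_1(u,v)|<h$, and
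\emph{of the second kind} if $d(v)>1$ and $|W_2(u,v)|<h$. Let $D$ contain the
exceptional arcs, including those of the reversed case. Let $A$ consist of $D$
and all arcs of $F'$ whose drop under $y$ exceeds $1/4$. Then
$|A\setminus D|\le16M$.

Suppose that $(u,v)$ is not exceptional. If $d(v)<2$, choose
$w\in L\cap W_1(u,v)$, and note that $\bar d(w)<3$. Apply $(*)$ to $(u,w)$ and,
if $w\ne v$, to $(w,v)$. Since $v\notin R$, we obtain
\begin{equation}
  d'(v)\le d'(w)+\gamma\le\max\{d(w),\gamma\}+\gamma
  \le\bar d(w)+\gamma\le\bar d(v)+2\gamma.
  \label{eq:upper}
\end{equation}
Hence $\psi(d'(v))\le\psi(d(v))+8\gamma$. This last inequality is trivial if
$d(v)\ge2$. If $d(v)\le1/4$, then \eqref{eq:upper} gives $d'(v)\le3/4$. Thus
$\psi_{y'}$ vanishes outside $A$.

If $d(v)>1$, choose $w\in L\cap W_2(u,v)$. Then $d(w)\ge\bar d(w)\ge3/4$, so
$(*)$ gives $d'(w)=d(w)$. Applying $(*)$ to $(v,w)$ when $w\ne v$ gives
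\[
  d'(v)\ge d'(w)-\gamma\ge\bar d(v)-2\gamma.
\]
Hence $\psi(d'(v))\ge\psi(d(v))-8\gamma$, which is trivial if $d(v)\le1$.
Outside $D$, every member of the cell is therefore within $8\gamma$ of the
representative.

\smallskip
\emph{Counting exceptional arcs.} Every exceptional arc $(u,v)$ has
$|W_3(u,v)|<h$. For the first kind this follows from $W_3\subseteq W_1$. For
the second kind, a larger $W_3(u,v)$ would contain some $w\in L$. The arc
$(w,v)\in B$ would have drop $d(v)-d(w)>3/4$, contradicting $v\notin R$.

Split $[1/4,3]$ into at most $3/\gamma$ intervals of length at most $\gamma$.
Fix $u$, one kind, and one interval. Let $S$ be the set of heads $v$ of the
exceptional arcs $(u,v)$ of that kind with $\bar d(v)$ in that interval. For the
first kind, all $B$-in-neighbors of $v$ within $S$ belong to $W_1(u,v)$. For the
second kind, all its $B$-out-neighbors within $S$ belong to $W_2(u,v)$. In both
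cases $S$ spans at most $h|S|$ arcs of $B$. Tur\'an's theorem gives a
$B$-independent $I\subseteq S$ with $|I|\ge|S|/(3h)$. By \eqref{eq:rank},
\[
  j|I|\le|N\cap N_B^-[I]|
  \le|T_u|+\sum_{v\in I}|W_3(u,v)|\le|T_u|+h|I|.
\]
As $h\le j/2$, it follows that $|S|\le6h|T_u|/j$. Summing over intervals, kinds,
and vertices $u$, and adding the reversed case, proves the bound on $|D|$.
\end{proof}

\subsection{Chaining over the descriptions}

We now turn the partitions into a uniform error bound. Suppose that
$1/\pi_e\le2j/\rho$ on $F'$, and put
$X(z):=\sum_{e\in F'}(\xi_e/\pi_e-1)z_e$. For a fixed vector $z$, Bernstein's
inequality gives, with probability at least $1-2e^{-s}$,
\begin{equation}
  |X(z)|=O\Bigl(\|z\|_\infty
     \Bigl(\sqrt{|\supp z|\,sj/\rho}+sj/\rho\Bigr)\Bigr).
  \label{eq:bernstein}
\end{equation}
We also use the deterministic implication
\begin{equation}
  0\le g\le\bar g\quad\Longrightarrow\quad
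  |X(g)|\le|X(\bar g)|+\|\bar g\|_1.
  \label{eq:bracket}
\end{equation}

\begin{lemma}[One range of ranks and one scale]
\label{lem:chain}
Let $\eta=2^{-J}$ for an integer $J\ge2$, let $\rho\ge\ell^2\eta^{-3}$, and let
$j\ge\rho/2$. With probability at least $1-n^{-20}$,
\[
  \max_{y\in\cY}|X(\psi_y)|=O(J\eta M).
\]
If $\Lambda=\{0,2\}$, then $\rho\ge\ell^2\eta^{-2}$ suffices.
\end{lemma}

\begin{proof}
Suppose that $(u,v)\in F'$ has drop greater than one. Each of the at least $j$
vertices $w\in N_F^+(u)\cap N_B^-[v]$ contributes
$(y_u-y_w)_+^2+(y_w-y_v)_+^2>1/2$ to $\cE(y)$. Thus all $\psi_y$ vanish if
$M<j/2$, and we may assume $M\ge j/2$. Note also that $\eta j\ge1$.

Put $\gamma_i:=2^{-i}$. For $2\le i\le J$, apply Lemma~\ref{lem:cells} with
$h=\eta j$ and $\gamma=\gamma_i$. Let $\mathcal P_i$ be the common refinement of
the partitions at levels $2,\ldots,i$. Then
\[
  \log|\mathcal P_i|=O(s_i),\qquad
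  s_i:=\frac{\ell^2M}{\eta j\gamma_i^2}\ge\ell^2,\qquad
  \frac{s_ij}{\rho}\le\frac{\eta^2M}{\gamma_i^2}.
\]
Fix $y$. Let $D_i$ be the set $D$ of its level-$i$ cell, so
$|D_i|=O(\eta M/\gamma_i)$. Let $A_1$ be the set $A$ of its level-$2$ cell, so
$|A_1|=O(M)$, and put $A_i:=A_{i-1}\setminus D_i$. Let $m_1:=0$. For $i\ge2$,
let $m_i$ be the coordinatewise minimum of $\psi_{y'}$ over the cell of $y$ in
$\mathcal P_i$. Then $m_{i-1}\le m_i\le\psi_y$, and
$\psi_y-m_i\le16\gamma_i$ on $A_i$ for all $i\ge1$. Consequently,
\begin{gather*}
  \psi_y=\sum_{i=2}^J(m_i-m_{i-1})\one_{A_i}+g,\\
  0\le g\le\bar g:=\sum_{i=2}^J16\gamma_{i-1}\one_{A_{i-1}\setminus A_i}
     +16\gamma_J\one_{A_J}.
\end{gather*}
Since $A_{i-1}\setminus A_i\subseteq D_i$, we have $\|\bar g\|_1=O(J\eta M)$.

Each summand of index $i$ in these two expressions is determined by a cell of
$\mathcal P_i$, where the last term of $\bar g$ has index $J$. It has $O(M)$
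nonzero entries, each of size $O(\gamma_i)$. Apply \eqref{eq:bernstein} with $s$
a large constant times $s_i$, and take a union bound over cells and levels. With
probability at least $1-n^{-20}$, every such summand $z$ satisfies
\[
  |X(z)|=O\bigl(\eta M+\eta^2M/\gamma_i\bigr)=O(\eta M).
\]
Summing and using \eqref{eq:bracket} proves the first assertion.

For $\Lambda=\{0,2\}$, use instead $\gamma=1/8$ and $h=2^{-i}j$ at levels
$1\le i\le J$. Define $\mathcal P_i$, $D_i$, and $m_i$ from these partitions,
with $m_0:=0$. Now $s_i=2^i\ell^2M/j$ and $|D_i|=O(2^{-i}M)$. The entries of
$\psi_y$ lie in $\{0,3\}$ and $16\gamma<3$, so outside $D_i$ they are constant on
a level-$i$ cell. Thus $m_i-m_{i-1}$ has $O(2^{-i}M)$ nonzero entries, and
$0\le\psi_y-m_J\le3\cdot\one_{D_J}$. Since $s_ij/\rho\le2^i\eta^2M$,
the bound \eqref{eq:bernstein} is $O(\eta M)$ for each increment and for
$\one_{D_J}$. We conclude as before.
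\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
We may assume $\rho<n$, since otherwise every arc is kept. For large $C_0$, this
makes $n$ large and $\varepsilon>n^{-1/2}$. Arcs with $\pi_e=1$ cause no error.
Divide the others into $O(\ell)$ classes according to $j\le r_e<2j$, with $j$ a
power of two. Each nonempty class has $j>\rho/2$ and $1/\pi_e\le2j/\rho$. Let
$\eta=2^{-J}$ be within a factor of two of $c\varepsilon/\ell^3$, for a small
constant $c$. Then $J=O(\ell)$, and $\rho$ satisfies the hypothesis of
Lemma~\ref{lem:chain} if $C_0$ is large.

Potentials with $\cE(x)=0$ have no error, so normalize $\cE(x)=1$. All drops on
$F\cup B$ are then at most one. If two consecutive values of $x$ differ by more
than one, no arc descends across that gap, and shrinking it to one changes no
positive drop. We may thus assume $x\in[0,n]^V$. Round each coordinate down to a
multiple of $n^{-6}$, obtaining $\tilde x$. Drops remain at most one, each arc
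energy changes by at most $2n^{-6}$, and $\cE(\tilde x)\le2$.

Let $\theta$ range over $2^{-1},2^{-2},\ldots,2^{-\lceil3\ell\rceil}$. By
telescoping, every $d\le1$ satisfies
\[
  0\le(d)_+^2-\sum_\theta\theta^2\psi(d/\theta)\le n^{-6}.
\]
Apply Lemma~\ref{lem:chain} to each class and each $\theta$, with
$M=2/\theta^2$ and $y=\tilde x/\theta$. Each application contributes
$O(\ell\eta)$ to the error. There are $O(\ell^2)$ applications, and all succeed
with probability at least $1-n^{-5}$. Since $|\xi_e/\pi_e-1|\le n$, rounding and
truncation contribute at most $3n^{-3}$. The total is
$O(\ell^3\eta)+3n^{-3}\le\varepsilon$.

For binary $x$, take $y=2x$, so that $\psi_y(u,v)=3(x_u-x_v)_+^2$. Apply the
second assertion of Lemma~\ref{lem:chain} to each class and each power of two
$1\le M\le16n^2$. Using the value with $\cE(y)\le M<2\cE(y)$ bounds the error
by $O(\ell^2\eta)\cE(x)\le\varepsilon\cE(x)$.
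\end{proof}

\subsection{Random auxiliary digraphs}

The structure theorem needs a version in which the energy of $B$ is controlled
only on average.

\begin{corollary}[Domination in expectation]
\label{cor:random}
Fix $F$, and let $(B,r)$ be a random pair such that $r$ is always a rank function
for $(F,B)$. Let $\mu_e\ge\E[1/r_e]$. Obtain $H$ by sampling $F$ with
$\pi_e=\min\{1,\ell^{C_1}\varepsilon^{-3}\mu_e\}$, where $C_1$ is a large
universal constant. With probability at least $1-n^{-3}$,
\[
  |Q_H^+(x)-Q_F^+(x)|\le\varepsilon\bigl(Q_F^+(x)+\E\,Q_B^+(x)\bigr)
  \qquad\forall x\in\R^V.
\]
\end{corollary}

\begin{proof}
Take $k=\lceil2\ell\rceil$ independent copies of $(B,r)$, and let $B^*$ be the
union of their arc sets. By Markov's inequality and a union bound, with
probability at least $1/2$ every $e\in F$ has rank at least $1/(2\mu_e)$ in some
copy. Condition on this event. The fixed function $r^*_e:=1/(2k\mu_e)$ is then a
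rank function for $(F,B^*)$. Indeed, given a set $I$ as in \eqref{eq:rank}, one
copy gives the required rank to at least $|I|/k$ of the corresponding arcs, and
we apply \eqref{eq:rank} to that subset in that copy.

The conditional mean of $Q_{B^*}^+(x)$ is at most $2k\,\E\,Q_B^+(x)$. By
Carath\'eodory's theorem, the conditional mean of the indicator vector of $B^*$
is a convex combination of at most $n^2$ outcomes. For each $x$, one of these
outcomes satisfies $Q_{B^*}^+(x)\le2k\,\E\,Q_B^+(x)$. Apply
Theorem~\ref{thm:sampling} to each of them, with ranks $r^*$, error
$\varepsilon/(2k)$, and the same sample $H$. A union bound completes the proof.
\end{proof}

\section{Upper and Lower Bounds from Induced Stars}
\label{sec:stars}

This section constructs rank functions with a small sum of reciprocals. It then
gives the test behind all our lower bounds and derives the dichotomies.

\subsection{Upper bound by packing independent sets}

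Let $\sigma(F,B)$ be the sum, over all vertices $u$, of the largest sizes of
$B$-independent subsets of $N_F^+(u)$ and of $N_F^-(u)$.

\begin{lemma}[Sum of reciprocal ranks]
\label{lem:ranks}
Every pair $(F,B)$ has a rank function with
$\sum_{e\in F}1/r_e=O(\ell\,\sigma(F,B))$.
\end{lemma}

\begin{proof}
Fix $u$ and a power of two $j\ge1$, and put $N:=N_F^+(u)$. Choose a maximal
family of disjoint $B$-independent sets $I\subseteq N$ with
$|N\cap N_B^-[I]|<j|I|$. Let $U$ be their union.

Select each member of the family independently with probability $q=1/(2j)$. From
the union of the selected members, delete every vertex that is a $B$-in-neighbor
of another selected member. What remains is $B$-independent, and its expected
size is at least
\[
  q|U|-q^2\sum_I|N\cap N_B^-[I]|\ge(q-q^2j)|U|=\frac{|U|}{4j}.
\]
Let $K_j$ contain the arcs from $u$ to $U$ for every $u$, together with the arcs
given by the reversed construction. We have shown that $|K_j|\le4j\sigma(F,B)$.

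Clearly $K_1=\varnothing$, and maximality gives $K_j=F$ for $j\ge n$. Let $r_e$
be the largest power of two $j$ such that $e$ lies in none of
$K_1,K_2,K_4,\ldots,K_j$. A set violating \eqref{eq:rank} with minimum rank $j$
could be added to one of the maximal families for $j$. Hence $r$ is a rank
function. Arcs of rank $j$ lie in $K_{2j}$, so each of the $O(\ell)$ ranks
contributes at most $8\sigma(F,B)$ to the sum.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:stars}]
Let $F$ be the set of one-way arcs and let $B=E$, so that
$\sigma(F,B)=\sigma(G)$. Apply Lemma~\ref{lem:ranks} and
Theorem~\ref{thm:sampling} with error $\varepsilon/3$ and
$\pi_e=\min\{1,\rho/r_e\}$. By Markov's inequality, some sample has
$\tO(\sigma(G)/\varepsilon^3)$ arcs and error at most $(2\varepsilon/3)Q_G^+$.
For cuts, the number of arcs is $\tO(\sigma(G)/\varepsilon^2)$.

The remaining arcs form opposite pairs, and their energy is the Laplacian
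quadratic form of an undirected graph. By~\cite{BSS2012}, a reweighted subgraph
with $O(n/\varepsilon^2)$ edges preserves this form within $1\pm\varepsilon/3$.
Keep both orientations of those edges.
\end{proof}

\subsection{Lower bounds by testing one vertex}

Four potentials suffice to separate the arcs leaving one vertex from the rest of
a sparsifier.

\begin{lemma}[One-vertex test]
\label{lem:test}
Let $H$ be a $(1\pm\delta)$-spectral sparsifier of $G$ with weights $w$, where
omitted arcs have weight zero. For every $u\in V$ and $x,x'\in[0,1]^V$,
\[
  \Bigl|\sum_{v:(u,v)\in E}(w_{uv}-1)(x_v-x'_v)\Bigr|
  \le\delta\bigl(Q_G^+(x)+Q_G^+(x')+5n\bigr).
\]
The same bound holds for the arcs entering $u$.
\end{lemma}

\begin{proof}
For $s\in\{1,2\}$, let $x^{(s)}$ be $x$ with its value at $u$ replaced by $s$.
Arcs entering $u$ have no energy under $x^{(s)}$. Hence
$Q_G^+(x^{(s)})\le Q_G^+(x)+s^2n$ and
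\[
  Q_H^+(x^{(2)})-Q_H^+(x^{(1)})=\sum_{v:(u,v)\in E}w_{uv}(3-2x_v).
\]
Comparison with the same identity for $G$ gives
\[
  \Bigl|\sum_{v:(u,v)\in E}(w_{uv}-1)(3-2x_v)\Bigr|
  \le\delta\bigl(2Q_G^+(x)+5n\bigr).
\]
Subtract the corresponding sum for $x'$ and divide by two. For entering arcs,
reverse $G$ and replace $x,x'$ by $\one-x,\one-x'$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:stars}]
Put $D:=\lfloor n/(2k)\rfloor$. Let $Z$ induce $k$ disjoint transitive
tournaments of size $D$, so that $n/4\le|Z|\le n/2$. Let the remaining set $A$
induce a transitive tournament, and add all arcs from $A$ to $Z$. This DAG has
independence number $k$.

Fix a $(1\pm\varepsilon)$-spectral sparsifier and $u\in A$. Let $S\subseteq Z$
be the set of heads of its arcs from $u$ to $Z$, and suppose $|S|\le n/10$. The
potentials $\one_Z$ and $0$ have zero energy. Lemma~\ref{lem:test} therefore
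gives $\sum_{v\in S}w_{uv}\ge|Z|-5\varepsilon n\ge n/5$.

Let $x'$ be zero on $A$ and $i/(2D)$ on the $i$th vertex of each tournament in
$Z$. Then $Q_G^+(x')=0$. Put $\eta:=100\varepsilon\le1/2$ and
$x:=x'+\eta\one_S$. Each vertex of $S$ has at most $2\eta D$ outgoing arcs of
positive drop, and these drops are at most $\eta$. No other arc has positive
drop, so $Q_G^+(x)\le2\eta^3D|S|$. Lemma~\ref{lem:test} now gives
\[
  \frac{\eta n}{10}\le\eta\sum_{v\in S}(w_{uv}-1)
  \le\varepsilon\bigl(2\eta^3D|S|+5n\bigr).
\]
Thus $|S|\ge5n/(2\eta^3D)\ge5k/\eta^3$. Each of the at least $n/2$ vertices of
$A$ therefore keeps at least $\min\{n/10,5k/\eta^3\}$ outgoing arcs.
\end{proof}

\subsection{Hereditary classes}

We bound $\sigma$ by the double counting of K\H{o}v\'ari, S\'os, and
Tur\'an~\cite{KST1954}.

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Consider an $s$-block, where by symmetry the arcs go from $A$ to $Z$. Fix a
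$(1\pm1/20)$-spectral sparsifier and $u\in A$. Let $T\subseteq Z$ be the heads of
the omitted arcs from $u$ to $Z$. Lemma~\ref{lem:test} with $x=\one_T$ and
$x'=0$ gives $|T|\le5n/20=s/2$. Thus at least $s^2/2=n^2/8$ arcs are kept.

Now suppose that $G$ has no induced $s$-block. By Ramsey's theorem, there is
$R=R(s)$ such that any $R$ vertices include $s$ that induce an edgeless digraph,
a transitive tournament, or a complete digraph. An independent set of size $s$
therefore lies among the leaves of induced out-stars at fewer than $R$ centers.
Hence
\[
  \sum_u\binom{\alpha^+(u)}s\le R\binom ns,
\]
and convexity gives $\sum_u\alpha^+(u)=O_s(n^{2-1/s})$. The same holds for
$\alpha^-$. Theorem~\ref{thm:stars} completes the proof of~(a).

For (b), excluding a star or an edgeless graph gives $\sigma=O_J(n)$. Conversely,
suppose that $J$ is an induced subgraph both of a complete bipartite graph and of
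the join of a clique with an independent set. Then $J$ is edgeless or complete
bipartite, and it has no induced four-cycle. So it is edgeless or a star. For
any other $J$, one of these two families avoids $J$, and its orientations include
an $s$-block for every $s$.
\end{proof}

\section{The Structure Theorem}
\label{sec:structure}

This section shows that a vertex set either contains a large $t$-antichain or
has a random partition into few chains of low expected energy. We then combine
this alternative with the sampling theorem and the one-vertex test.

Fix $t\ge2$ and put $\lambda:=t^4$. For $Y\subseteq V$, define
\begin{equation}
  \Phi(Y):=\max_{0\le a\le b\le1}
  \Bigl\{\lambda\sum_{v\in Y}(b_v-a_v)-Q_G^+(a,b)\Bigr\}.
  \label{eq:primal}
\end{equation}
The energy here always refers to the whole digraph $G$.

\subsection{Covering by random chains}

A \emph{chain partition} of $Y$ is a partition into linearly ordered sets. Its
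digraph has an arc from each vertex to every later vertex of the same chain.
These arcs need not belong to $G$.

\begin{lemma}[Random chain partition]
\label{lem:dilworth}
If $\Phi(Y)\le\lambda n/t$, then there is a random chain partition of $Y$ with
$O(n/t)$ chains in expectation whose digraph $B$ satisfies
$\E\,Q_B^+(x)\le Q_G^+(x)$ for all $x$. It can be sampled in polynomial time.
\end{lemma}

\begin{proof}
\emph{The dual flow.} Put $\lambda_v:=\lambda$ on $Y$ and $\lambda_v:=0$
elsewhere. For $f\in[0,2]^E$, let $f_v^{\rm in}$ and $f_v^{\rm out}$ be the total
flow entering and leaving $v$, and put
$\phi_v:=\max\{\lambda_v,f_v^{\rm in},f_v^{\rm out}\}$. For $d\le1$ we have
$(d)_+^2=\max_{0\le f\le2}(fd-f^2/4)$. Substitute this into \eqref{eq:primal}
and apply the minimax theorem. For fixed $f$, vertex $v$ contributes
\[
  \max_{0\le a_v\le b_v\le1}
  \bigl\{(\lambda_v-f_v^{\rm out})b_v-(\lambda_v-f_v^{\rm in})a_v\bigr\}
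  =\phi_v-f_v^{\rm out},
\]
as one sees at the three extreme points. Hence some $f\in[0,2]^E$ satisfies
\begin{equation}
  \frac14\sum_ef_e^2+\sum_v(\phi_v-f_v^{\rm out})
  =\Phi(Y)\le\frac{\lambda n}t.
  \label{eq:dual}
\end{equation}

\emph{Random walks along the flow.} Let random walks of total mass $\lambda$
depart from each vertex of $Y$. A walk departing from $v$ traverses the arc
$(v,z)$ with probability $f_{vz}/\phi_v$, and \emph{dies} with the remaining
probability. On arrival at $z$, it \emph{stops} with probability
$\lambda_z/\phi_z$, and otherwise departs from $z$. Only vertices with
$\phi_v>0$ are visited.

The total mass of departures from $v$, counted with multiplicity, is at most
$\phi_v$. To see this, suppose that it holds for the first $k$ departures of all
walks. These cause arrivals at $z$ of mass at most $f_z^{\rm in}\le\phi_z$. So the
first $k+1$ departures have mass at most
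$\lambda_z+(1-\lambda_z/\phi_z)\phi_z=\phi_z$ at $z$, which completes the
induction. It follows that walks are almost surely finite and that
\begin{itemize}
\item the traversals of an arc $e$ have mass at most $f_e$;
\item the walks stopping at $z$ have mass at most $\lambda_z$;
\item the dying walks have mass at most
$\sum_v(\phi_v-f_v^{\rm out})\le\lambda n/t$.
\end{itemize}

\emph{A fractional matching.} For a walk with arcs $e_1,\ldots,e_k$, define its
length $\tau:=\sum_if_{e_i}$ and its discount $\omega:=\prod_i(1+f_{e_i})^{-1}$.
Then $1-\tau\le\omega\le1/(1+\tau)$. Let $g_z$ be the mass of walks whose first
step enters $z$, and call $z$ \emph{popular} if $g_z\ge\lambda/t$. For
$v,v'\in Y$, let $\lambda P_{vv'}$ be the mass, weighted by $\omega$, of the
walks that start at $v$, enter a popular vertex in their first step, and stop at
$v'$. All row and column sums of $P$ are at most one. We claim that
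\begin{equation}
  \sum_{v,v'}P_{vv'}\ge|Y|-\frac{6n}t,\qquad
  P_{vv'}\le\frac2{t^3},\qquad
  \lambda\sum_{v,v'}P_{vv'}(x_v-x_{v'})_+^2\le Q_G^+(x).
  \label{eq:matching}
\end{equation}

For the first claim, death and unpopular first steps each lose mass at most
$\lambda n/t$. Discounting loses at most the total length of all walks, which is
at most $\sum_ef_e^2\le4\lambda n/t$ by \eqref{eq:dual}.

For the second, let $p_z$ be the probability that a walk arriving at $z$
eventually stops at $v'$. Since $G$ is simple, the first steps from $v$ to $z$
have mass at most $2$. Hence
\[
  \lambda P_{vv'}\le2\sum_{z\text{ popular}}p_z
  \le\frac{2t}\lambda\sum_zg_zp_z\le2t,
\]
because $\sum_zg_zp_z$ is the mass stopping at $v'$.

For the third, write $q_e$ for the energy of $e$ under $x$. Along a walk from $v$
to $v'$, Cauchy--Schwarz gives
$(x_v-x_{v'})_+^2\le\tau\sum_iq_{e_i}/f_{e_i}$. Multiply by $\omega$, use
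$\omega\tau\le1$, and sum over walks. The bound on traversals gives the claim.

\smallskip
\emph{Rounding to chains.} Give the vertices of $Y$ independent uniform colors
$c(v)\in\{1,\ldots,t\}$, and put
\[
  P'_{vv'}:=tP_{vv'}\one\{c(v')=c(v)+1\}.
\]
Off the diagonal, $\E P'_{vv'}=(1-1/t)P_{vv'}$. The diagonal of $P$ sums to at
most $2n/t^3$. Thus the entries of $P'$ sum to at least $|Y|-O(n/t)$ in
expectation. Given $c(v)$, the sum of row $v$ has mean at most one and variance
at most $t\sum_{v'}P_{vv'}^2\le2/t^2$. Its expected excess over one is therefore
at most $\sqrt2/t$. The same holds for columns. Scale down the rows whose sum
exceeds one, and then the columns. This gives a doubly substochastic matrix
$P''\le P'$ with expected total at least $|Y|-O(n/t)$.

By Birkhoff's theorem, $P''$ is the mean of a random partial permutation matrix.
Regard its nonzero entries as arcs on $Y$. Colors increase along these arcs, so
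they partition $Y$ into paths with at most $t$ vertices each, including single
vertices. These paths are our chains. Their number is $|Y|$ minus the number of
arcs, which is $O(n/t)$ in expectation.

A pair $(v,v')$ is consecutive with probability at most $P_{vv'}$. A chain gives
at most $t^2$ arcs of $B$. By Cauchy--Schwarz, each has energy at most $t$ times
the total energy of the consecutive pairs of that chain. By \eqref{eq:matching},
\[
  \E\,Q_B^+(x)\le t^3\sum_{v,v'}P_{vv'}(x_v-x_{v'})_+^2\le Q_G^+(x).
\]

Finally, \eqref{eq:primal} and its dual in the variables $(f,\phi)$ are convex
quadratic programs with rational data. They can be solved exactly in polynomial
time~\cite{KTK1980}. The matrix $P$ is obtained by solving the linear equations
of an absorbing Markov chain, and the Birkhoff decomposition uses bipartite
matchings.
\end{proof}

\subsection{Proof of the structure theorem}

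We first record that the arcs meeting a $t$-antichain are needed.

\begin{lemma}[Arcs forced by an antichain]
\label{lem:forced}
A $(1\pm\delta)$-spectral sparsifier omits at most $12\delta t^5n^2$ of the arcs
that meet a given $t$-antichain.
\end{lemma}

\begin{proof}
Let $(a,b)$ be a box that witnesses the antichain. Fix $u\in V$, and let $T$ be
the set of vertices $v$ of the antichain for which $(u,v)\in E$ is omitted. Put
$x':=a$, and let $x$ equal $b$ on $T$ and $a$ elsewhere. Both potentials lie in
the box. Lemma~\ref{lem:test} gives
$|T|/(2t)\le\delta(2t^4n+5n)\le3\delta t^4n$. Sum over $u$, and repeat the
argument for the arcs entering $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Start with $Y=V$. While $\Phi(Y)>\lambda n/t$, take an optimal box in
\eqref{eq:primal}. Its energy is at most $\lambda n$, and
$\sum_{v\in Y}(b_v-a_v)>n/t$. Hence $\{v\in Y:b_v-a_v\ge1/(2t)\}$ is a
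$t$-antichain with more than $n/(2t)$ vertices. Remove it from $Y$. The process
ends after at most $2t$ rounds. Put $Z:=V\setminus Y$. Part~(i) follows from
Lemma~\ref{lem:forced}.

For (ii), let $F:=E\setminus E_Z$ be the set of arcs inside $Y$. Let $B$ be the
random digraph of Lemma~\ref{lem:dilworth}, and define
\[
  r(u,v):=\min\bigl\{|N_F^+(u)\cap N_B^-[v]|,\ |N_F^-(v)\cap N_B^+[u]|\bigr\}.
\]
A $B$-independent set meets each chain at most once, so its members have disjoint
closed neighborhoods in $B$. Thus $r$ satisfies \eqref{eq:rank}. When $u$ is fixed
and $v$ runs through its out-neighbors in one chain, the first term of the
minimum takes the values $1,2,3,\ldots$. The second term behaves symmetrically.
Each chain therefore accounts for $O(n\ell)$ of $\sum_e1/r_e$, and
\[
  \sum_{e\in F}\E[1/r_e]=O(\ell n^2/t).
\]
Keep $E_Z$ with unit weights, and sample $F$ by Corollary~\ref{cor:random} with
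error $\varepsilon/2$. The total error is at most
$(\varepsilon/2)(Q_F^++Q_G^+)\le\varepsilon Q_G^+$, and the expected number of
sampled arcs is $\tO(n^2/(t\varepsilon^3))$.

It remains to compute suitable numbers $\mu_e$. Since $1/n\le1/r_e\le1$, a
Chernoff bound shows that $O(n\ell)$ samples of $B$ give values with
$\E[1/r_e]\le\mu_e\le4\,\E[1/r_e]$ for all $e$, with probability at least $9/10$.
By Markov's inequality, the sample size is at most ten times its mean with
probability at least $9/10$. The total failure probability is at most
$1/10+1/10+n^{-3}<1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Take $t=\lceil\ell^{C'}\varepsilon^{-4}\rceil$ for a large constant $C'$, and
choose $C$ so that $\delta\le t^{-7}$. Theorem~\ref{thm:structure} gives a
sparsifier with at most $|E_Z|+\varepsilon n^2/2$ arcs. It also gives
$|E_Z|\le\spn_\delta(G)+24n^2/t$. This proves the first assertion.

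Assume (a). By Lemma~\ref{lem:forced} with $t=\lceil n^{c/7}\rceil$, every
$t$-antichain meets $n^{2-c}+O(n^{2-2c/7})$ arcs. This gives (b) with constant
$c/7$.

Assume (b). Apply Theorem~\ref{thm:structure} with $t=\lceil n^{c/2}\rceil$ and
$\varepsilon=n^{-c/10}$. Every $t$-antichain is also an
$\lceil n^c\rceil$-antichain, so $|E_Z|\le2tn^{2-c}$. The sparsifier has
$\tO(n^{2-c/5})$ arcs, which gives (a) with constant $c/10$.
\end{proof}

\subsection{From cut sparsifiers to spectral sparsifiers}

We finish by rounding the boxes to cuts. This shows that a sufficiently accurate
cut sparsifier must also keep many arcs of $E_Z$.

\begin{proof}[Proof of Corollary~\ref{cor:cuts}]
Let $H$ be the cut sparsifier, and apply Theorem~\ref{thm:structure} with
$t=\lceil n^{1/51}\rceil$. By part~(ii), it suffices to show that
$|E_Z|\le2s+O(n^{2-1/51})$.

Fix one of the at most $2t$ boxes $(a,b)$ that witness the antichains. Divide
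$[0,1]$ into $4t$ equal intervals, and choose $\theta$ uniformly in one of them.
Put
\[
  D_\theta:=\{(u,v)\in E:a_v<\theta<b_u\},\qquad \gamma:=n^{-1/3}.
\]
An arc with $b_u-a_v>\gamma$ lies in $D_\theta$ with probability at most
$4t(b_u-a_v)^2/\gamma$. These probabilities sum to at most $4t^5n^{4/3}$. For
every other arc of $D_\theta$, both $b_u$ and $a_v$ are within $\gamma$ of
$\theta$. In expectation, at most $16tn^{2/3}$ of the $2n$ numbers $a_v,b_v$ are
this close to $\theta$. Since $G$ is simple, the number of these other arcs is at
most the square of that count. By Markov's inequality, the interval contains a
threshold $\theta$, different from all $a_v$ and $b_v$, with
\[
  |D_\theta|=O(t^5n^{4/3}).
\]
Put $U:=\{v:a_v>\theta\}$ and $Z_\theta:=\{v:a_v<\theta<b_v\}$. If
$U\subseteq S\subseteq U\cup Z_\theta$, then all arcs leaving $S$ lie in
$D_\theta$. Every subinterval of $[0,1]$ of length $1/(2t)$ contains one of the
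$4t$ intervals. Thus the at most $8t^2$ sets $Z_\theta$ obtained in this way
cover $Z$.

Fix such a set and a vertex $u$. Let $T$ contain the vertices of $Z_\theta$ that
are adjacent to $u$ in $G$, in either direction, but not in $H$. Write $\cut$ for
the weight leaving a set, and put $S:=U\setminus\{u\}$. In any weighted digraph,
\[
  \cut(S\cup T)+\cut(S\cup\{u\})-\cut(S)-\cut(S\cup T\cup\{u\})
\]
is the total weight of the arcs between $u$ and $T$. This weight is zero in $H$
and at least $|T|$ in $G$. Each of the four cuts has value at most
$|D_\theta|+n$ in $G$, so $|T|\le4\delta(|D_\theta|+n)$.

Summing over $u$ and the sets $Z_\theta$ shows that
$O(\delta t^7n^{7/3})=O(n^{2-1/51})$ adjacent pairs meeting $Z$ lose all their
arcs in $H$. At most $s$ pairs keep an arc, and each pair carries at most two
arcs of $G$. This proves the bound on $|E_Z|$.
\end{proof}

\end{document}
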